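# A square-root law for the adaptive zero-error capacity with noisy feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a discrete memoryless channel and its noisy feedback link each have a "disprover" output, the adaptive zero-error capacity is known to be at least the zero-undetected-error capacity of the forward channel. We study how much larger it can be. For any two links with at most $q$ inputs, it is at most $2e\sqrt q$ times the sum of their zero-undetected-error capacities. For every large $q$, some channel used in both directions attains a ratio of order $\sqrt{q/\ln q}$. Such gains require interaction: if the transmitter consults the feedback only between $k$ prescheduled rounds, the ratio is $O((\ln q)^{2k-1})$. For every $k$, there are channels on which $k$ rounds give almost zero rate and $k+1$ rounds give almost the Shannon capacity. There is also a fixed pair of links on which no finite number of rounds attains the adaptive zero-error capacity.

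## I. Introduction

A block code can be free of errors only if the channel has two inputs that are never confused [1]. Variable-length codes with noiseless feedback need less. It suffices to have a *disprover*, an output that some input can produce and another cannot, and then every rate below the Shannon capacity $C$ is achievable with zero error [2], [3]. In Massey's scheme [3], the transmitter sends a codeword, sees whether it was decoded correctly, and confirms through the disprover.

Without feedback, disprovers allow decoding that sometimes erases but is never wrong. The largest rate with vanishing erasure probability is the zero-undetected-error capacity $C_{0u}$ [4]. It equals $C$ for channels whose law factorizes on its support [5], but is unknown in general [6].

Asadi and Devroye [7] considered feedback through a second noisy channel. When both links have a disprover, they showed that the adaptive zero-error capacity satisfies
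$$C_{0u}^{(f)}\le C_{0fa}^{noisy}\le C^{(f)},$$
where $(f)$ marks the forward link. The bounds meet under the condition of [5]. They returned to the problem in [8], [9], obtaining in [9] achievable rates between these two values. Channels with state known only to the decoder raise related questions [10]. We know of no earlier upper bound on $C_{0fa}^{noisy}$ in terms of the zero-undetected-error capacities of the links.

**Contribution.** Theorem 1 shows that any two links with at most $q$ inputs satisfy
$$C_{0fa}^{noisy}\le 2e\sqrt q\,\big(C_{0u}^{(f)}+C_{0u}^{(b)}\big).$$
Theorem 2 gives nearly matching examples. Together they show that, for all large $q$,
$$\frac1{25}\sqrt{\frac q{\ln q}}\;\le\;\sup_W\frac{C_{0fa}^{noisy}}{C_{0u}}\;\le\;4e\sqrt q,$$
where $W$ ranges over $q$-input channels with a disprover, used in both directions. Thus the lower bound of [7] can be improved by a factor $q^{1/2-o(1)}$, and by no higher power of $q$. Theorem 3 shows that a fixed number of rounds gains only a power of $\ln q$, and that one extra round can raise the rate from almost zero to almost $C$. Theorem 4 gives one pair of links whose capacity is not attained with any finite number of rounds. With noiseless feedback, by contrast, two rounds always suffice.

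Our converses use the rectangle method of communication complexity [11]. Their coloring step is related to the degree and local coloring bounds on Sperner capacity [12], [13]. Our coding scheme borrows iterated hashing from interactive authentication [14], [15], and shrinking blocks from iterative feedback coding [16]. Round-limited feedback has been studied for adversarial noise and a noiseless return link in [17].

## II. Definitions

Rates are in nats, and $h$ denotes binary entropy.

**Channels.** A discrete memoryless channel (DMC) $(\mathcal X,\mathcal Y,W)$ has $q=|\mathcal X|\ge2$ inputs. An output $y$ *rules out* the inputs in $\mathcal Z(y)=\{x:W(y|x)=0\}$. Likewise, $y^n$ rules out $x^n$ if $W^n(y^n|x^n)=0$. For $T\subseteq\mathcal X$, let
$$u(x,T)=\sum_{y:\,T\subseteq\mathcal Z(y)}W(y|x),\qquad \varepsilon=\max_{x,x'}u(x,\{x'\}).$$
The channel has a disprover exactly when $\varepsilon>0$. The labels $f$ and $b$ mark the forward and backward links, whose noises are independent.

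**Zero-undetected-error capacity.** $C_{0u}$ is the supremum of rates of block codes that never output a wrong message and whose maximal erasure probability tends to zero. Forney [4] (see also [6, (8)]) proved that, for every input distribution $P$,
$$C_{0u}\ge\sum_y (PW)(y)\ln\frac1{P(\mathcal X\setminus\mathcal Z(y))}.\tag{1}$$
Take a pair $x,x'$ attaining $\varepsilon$, with $P(x)=1/e$ and $P(x')=1-1/e$. Then (1) gives
$$\varepsilon\le e\,C_{0u}.\tag{2}$$

**Adaptive zero-error capacity.** We use the model of [7]. The message $m$ is uniform on $\mathcal M$. In slot $t$, the transmitter sends $\mathcal F_t(m,Y_b^{t-1})$ and the receiver sends $\mathcal G_t(Y_f^{t-1})$. An idle symbol, if available, counts as an input letter. The decoder output $\mathcal H_t(Y_f^t)$ is, with probability one, either $m$ or an erasure. Let $N$ be the first slot in which it is not an erasure, and let $D\ge N$ be the number of slots before the next message starts. Then $C_{0fa}^{noisy}$ is the supremum of the limits of $\ln|\mathcal M|/\mathbb E D$ along codes with $|\mathcal M|\to\infty$.

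**Trials and rounds.** A *trial* is a code of the same form with a fixed length $n$ and a single decision, made in slot $n$. The decision is again either $m$ or an erasure. A trial has *$k$ rounds* if its slots are divided in advance into $k$ intervals, possibly empty, and the forward inputs in each interval depend only on $m$ and the feedback received before that interval. The receiver is unrestricted.

Let $C^{[k]}$ be the supremum of rates of $k$-round trials whose maximal erasure probability tends to zero as $n\to\infty$. Thus $C^{[1]}=C_{0u}^{(f)}$, and Massey's scheme has two rounds. The synchronization method of [7] turns trials into adaptive codes.

**Lemma 1.** *If $\varepsilon_b>0$, then $C_{0fa}^{noisy}\ge C^{[k]}$ for every $k$.*

*Proof.* Choose $x_c,x_e,y_c$ with $W_b(y_c|x_c)>0=W_b(y_c|x_e)$. Reserve one message bit as a toggle. After each trial, the receiver sends $\lceil\ln n\rceil$ copies of $x_c$ if it decoded, and of $x_e$ otherwise. The transmitter repeats the trial until it sees $y_c$, then flips the toggle and starts the next message. The receiver discards a decoded message whose toggle equals that of the last stored one. No error can occur, and the number of trials per message is geometric with mean tending to one. ∎

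## III. Adaptive zero-error communication over two noisy links

### A. An upper bound

Fix a code, and list its channel uses so that each input is determined by what its sender has already seen. Give the receiver a *guess* $g\in\mathcal M$, which has no influence on the code. At any stage, the transmitter's *view* $\alpha$ consists of $m$ and the backward outputs so far. The receiver's view $\beta$ consists of $g$ and the forward outputs so far.

A pair of views determines all inputs so far. Call it *bad* if $g\ne m$ and every channel transition in it has positive probability. A product set $A\times B$ of views is a *safe rectangle* if it contains no bad pair. For a measure $\mu$ on pairs of views, let $\rho(\mu)$ be the largest measure of a safe rectangle. We use two facts.

- **(F1)** Let $\mu_0$ be uniform on the initial pairs with $g=m$. Then $\rho(\mu_0)=1/|\mathcal M|$, since a rectangle containing $(m,m)$ and $(m',m')$ also contains $(m,m')$.
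- **(F2)** The pairs in which the decoder first announces a message in a given slot, and announces $g$, form a safe rectangle. Indeed, this is a condition on $\beta$ alone, and the decoder is never wrong.

It remains to bound how fast $\rho$ can grow. For a partition $\Pi$ of $\mathcal X$, let $|\Pi|$ be its number of cells and $\Pi(x)$ the cell containing $x$. Given a weight $w:\mathcal Y\to(0,1]$, say that a random partition $\Pi$ *dominates* $(W,w)$ if, for all $x$ and $T$,
$$\sum_{y:\,T\subseteq\mathcal Z(y)}W(y|x)w(y)\le\Pr[\Pi(x)\cap T=\emptyset].\tag{3}$$
This holds automatically if $T=\emptyset$ or $x\in T$.

**Lemma 2.** *Consider a block of $\ell$ uses of one link $W$, whose inputs are determined by the sender's view before the block. Let $\mu$ be a measure of mass at most one on pairs of views before the block. Let $\mu'$ be its extension by the factor $\prod_{t=1}^\ell W(y_t|x_t)w(y_t)$. If $\Pi$ dominates $(W,w)$, then for every $p\ge1$,*
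$$\rho(\mu')\le\rho(\mu)^{1/p}\,\big(\mathbb E|\Pi|^{1/p}\big)^\ell .$$

*Proof.* Let $\mathbf\Pi=\Pi_1\times\dots\times\Pi_\ell$ be a product of independent copies of $\Pi$. We first claim that, for $\mathbf x\in\mathcal X^\ell$ and $T\subseteq\mathcal X^\ell$,
$$\sum_{\mathbf y\text{ ruling out all of }T}\ \prod_tW(y_t|x_t)w(y_t)\le\Pr[\mathbf\Pi(\mathbf x)\cap T=\emptyset].\tag{4}$$
Fix $y_2^\ell$, and let $T_1$ be the set of first letters of those words of $T$ whose tails are not ruled out by $y_2^\ell$. The condition on $y_1$ is $T_1\subseteq\mathcal Z(y_1)$. By (3), the sum over $y_1$ is at most $\Pr[\Pi_1(x_1)\cap T_1=\emptyset]$. This event says that $y_2^\ell$ rules out the tail of every word of $T$ that starts in $\Pi_1(x_1)$. Conditioning on $\Pi_1$ and applying induction to these tails proves (4).

By symmetry, suppose the block is sent forward, with input $\mathbf x(\alpha)$. Let $A\times B'$ be safe after the block. For each earlier view $\beta$, set
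$$T_\beta=\{\mathbf x(\alpha):\alpha\in A,\ (\alpha,\beta)\text{ is bad}\}.$$
If $(\beta,\mathbf y)\in B'$, then safety forces $\mathbf y$ to rule out all of $T_\beta$. Hence (4) gives
$$\mu'(A\times B')\le\sum_{\alpha\in A,\,\beta}\mu(\alpha,\beta)\Pr[\mathbf\Pi(\mathbf x(\alpha))\cap T_\beta=\emptyset]=\mathbb E\sum_{Q\in\mathbf\Pi}\mu(\mathcal R_Q),$$
where
$$\mathcal R_Q=\{\alpha\in A:\mathbf x(\alpha)\in Q\}\times\{\beta:Q\cap T_\beta=\emptyset\}.$$
Each $\mathcal R_Q$ is safe, since a bad pair in it would have $\mathbf x(\alpha)\in Q\cap T_\beta$. The rectangles belonging to one partition are disjoint. The last sum is therefore at most $\min\{1,|\mathbf\Pi|\rho(\mu)\}\le(|\mathbf\Pi|\rho(\mu))^{1/p}$. Taking expectations completes the proof. ∎

**Theorem 1.** *For any forward and backward DMCs,*
$$C_{0fa}^{noisy}\le2\varepsilon_f\sqrt{q_f}+2\varepsilon_b\sqrt{q_b}\le2e\Big(\sqrt{q_f}\,C_{0u}^{(f)}+\sqrt{q_b}\,C_{0u}^{(b)}\Big).$$

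*Proof.* The second inequality is (2). For the first, the idea is that outputs ruling out many inputs are rare, so they can be discounted cheaply. Outputs ruling out few inputs can be imitated by a coarse partition.

For each link, set $J=\lfloor\sqrt q\rfloor$ and
$$w(y)=\Big(\frac J{J+1}\Big)^{|\mathcal Z(y)|}.$$
With probability $\varepsilon$, let $\Pi$ consist of the color classes of a uniformly random coloring of $\mathcal X$ with $J+1$ colors. Otherwise let $\Pi$ have one cell. For nonempty $T$ not containing $x$, the left side of (3) is at most $\varepsilon(J/(J+1))^{|T|}$, which equals the right side. So $\Pi$ dominates $(W,w)$, and $\mathbb E|\Pi|\le1+\varepsilon J\le e^{\varepsilon J}$. Moreover, for every input $x$,
$$\mathbb E[-\ln w(Y)\mid x]\le\frac1J\sum_{x'\ne x}u(x,\{x'\})\le\frac{\varepsilon(q-1)}J.\tag{5}$$

Take a code with $\mathbb ED<\infty$. Put $c=\varepsilon_fJ_f+\varepsilon_bJ_b$ and
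$$S_n=-\sum_{t\le n}\big(\ln w_f(Y_{f,t})+\ln w_b(Y_{b,t})\big).$$
Apply Lemma 2, with $\ell=p=1$, to each of the first $2n$ channel uses. By (F1) and (F2),
$$\mathbb E\big[e^{-S_n}\mathbf 1\{N=n\}\big]\le e^{cn}/|\mathcal M|.$$
Divide by $e^{cn}n(n+1)$, sum over $n\geq 1$, and apply Jensen's inequality to get
$$\ln|\mathcal M|\le\mathbb ES_N+c\,\mathbb EN+2\ln(\mathbb EN+1).$$

The event $\{N\ge t\}$ is determined before slot $t$. So $\mathbb ES_N$ is at most $\mathbb EN$ times the sum of the bounds (5) for the two links. Also $(J-\sqrt q)^2\le1$, which rearranges to $J+(q-1)/J\le2\sqrt q$. Since $N\le D$,
$$\ln|\mathcal M|\le\big(2\varepsilon_f\sqrt{q_f}+2\varepsilon_b\sqrt{q_b}\big)\mathbb ED+2\ln(\mathbb ED+1).$$
As $|\mathcal M|\to\infty$, this forces $\mathbb ED\to\infty$, and the theorem follows. ∎

The backward term cannot be dropped: with noiseless feedback the capacity is $C^{(f)}$ however small $\varepsilon_f>0$ is. Lemma 2 also gives the upper bound on $C_{0u}$ that we need for our examples.

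**Lemma 3.** *Suppose $u(x,T)\le\eta$ whenever $|T|\ge2$, and $2\varepsilon+\eta\le1$. Then $C_{0u}\le2\varepsilon\ln2+\eta\ln q$.*

*Proof.* Let $\Pi$ come from a uniformly random two-coloring with probability $2\varepsilon$, consist of singletons with probability $\eta$, and have one cell otherwise. For $x\notin T$, the right side of (3) is at least $\varepsilon$ if $|T|=1$ and at least $\eta$ if $|T|\ge2$. Thus $\Pi$ dominates $(W,1)$.

A code without feedback is a single block. By Lemma 2, it decodes with average probability at most $|\mathcal M|^{-1/p}(\mathbb E|\Pi|^{1/p})^n$. Hence $C_{0u}\le p\ln\mathbb E|\Pi|^{1/p}$, which tends to $\mathbb E\ln|\Pi|$ as $p\to\infty$. ∎

### B. Channels that nearly attain the bound

Let $\phi_1,\dots,\phi_L$ be nonconstant maps from $\mathcal X$ to a set of size $r$, and put $\delta=q^{-2}$. On input $x$, the *checksum channel* outputs $(s,\tilde x)$, where $s$ is uniform on $\{1,\dots,L\}$. With probability $1-\delta$, $\tilde x=x$. Otherwise $\tilde x$ is uniform among the letters with $\phi_s(\tilde x)\ne\phi_s(x)$.

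Every symbol error therefore changes checksum number $s$, but the sender does not know $s$. We have
$$\mathcal Z(s,\tilde x)=\{x\ne\tilde x:\phi_s(x)=\phi_s(\tilde x)\},$$
so for nonempty $T$,
$$u(x,T)\le\delta+\frac1L\,\#\{s:\phi_s\text{ is constant on }T\cup\{x\}\}.\tag{6}$$
Fano's inequality gives $C=\ln q-o(1)$ as $q\to\infty$. Define
$$\kappa=\ln(Lr)+h(2\delta)+2\delta\ln q=\ln(Lr)+o(1).$$

Suppose a party receives $(s_t,\tilde x_t)_{t\le n}$ and decodes it to a codeword $\hat{\mathbf x}$. Its *check string* has in position $t$ the pair $(s_t,\phi_{s_t}(\tilde x_t))$ if $\tilde x_t=\hat x_t$, and the letter $\hat x_t$ otherwise. A word $\mathbf x$ *satisfies* a check string if $\phi_s(x_t)=a$ at every position holding a pair $(s,a)$, and $x_t$ equals the letter at every other position. Since $\phi_{s_t}(x_t)=\phi_{s_t}(\tilde x_t)$ forces $x_t=\tilde x_t$,
$$\text{the transmitted word satisfies the check string if and only if it equals }\hat{\mathbf x}.\tag{7}$$
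Call a check string *short* if it holds at most $2\delta n$ letters. There are at most $e^{\kappa n}$ short strings of length $n$.

If $\kappa<C$, a check string can be sent in fewer slots than the block it checks. The parties can then take turns, each checking the other's last block.

> **Algorithm 1: Alternating checks in $k\ge2$ rounds**
>
> Set $v_1=m$. Each party has a flag, initially down. For $j=1,\dots,2k-2$:
>
> 1. The holder of $v_j$ sends its codeword $\mathbf x_j$ from an ordinary channel code of length $n_j$. The holder is the transmitter for odd $j$ and the receiver for even $j$.
> 2. The other party decodes it as $\hat v_j$. If $j\ge2$ and that party's own word $\mathbf x_{j-1}$ does not satisfy $\hat v_j$, it raises its flag.
> 3. That party takes $v_{j+1}$ to be its check string for block $j$. If the string is not short, it raises its flag and substitutes a fixed short string.
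>
> Finally, using a zero-undetected-error code, the transmitter sends $v_{2k-1}$ if its flag is down and "abort" otherwise.
>
> The receiver outputs $\hat v_1$ if its flag is down and it decodes a string that $\mathbf x_{2k-2}$ satisfies. Otherwise it erases.

**Lemma 4.** *Let a checksum channel with $\kappa<C$ be used on both links. For $k\ge2$,*
$$\frac1{C^{[k]}}\le\frac1{C-\kappa}+\frac{(\kappa/C)^{2k-2}}{C_{0u}}.\tag{8}$$
*Consequently, $C_{0fa}^{noisy}\ge C-\kappa$.*

*Proof.* Since $\kappa<C$ implies $r<q$, the channel has a disprover and $C_{0u}>0$. Fix $\kappa<R<C$ and $0<R_0<C_{0u}$. Put $\theta=\kappa/R$, $n_1=n$, $n_{j+1}=\lceil\theta n_j\rceil$ and $|\mathcal M|=\lfloor e^{nR}\rfloor$.

In each block $j\le2k-2$, the value $v_j$ has at most $e^{n_jR}$ possibilities. So there are codes with distinct codewords and vanishing maximal error probability. The final block uses rate $R_0$. Each forward block begins a round, which gives $k$ rounds.

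Suppose the receiver does not erase. The final code is never wrong, so both flags are down and $\hat v_{2k-1}=v_{2k-1}$. If $\hat v_{j+1}=v_{j+1}$, then $\mathbf x_j$ satisfies the true check string of block $j$, and (7) gives $\hat v_j=v_j$. By downward induction, $\hat v_1=m$.

With probability tending to one, every block is decoded correctly and each block $j\le2k-2$ has at most $2\delta n_j$ symbol errors. All check strings are then short, all tests pass by (7), and there is no erasure.

The total length is at most $n/(1-\theta)+nR\theta^{2k-2}/R_0+O(1)$. Divide by $nR$ and let $R\to C$ and $R_0\to C_{0u}$ to obtain (8). The last claim follows from Lemma 1 as $k\to\infty$. ∎

An explicit instance is the *polynomial channel*. Let $r$ be a prime power and $r^{d-1}<q\le r^d$. The inputs are any $q$ polynomials of degree less than $d$ over $\mathbb F_r$, and $\phi_s(x)=x(s)$ for $s\in\mathbb F_r$, so $L=r$. Each $\phi_s$ is nonconstant because its fibers have at most $r^{d-1}$ elements. Distinct polynomials agree at no more than $d-1$ points, so (6) gives
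$$\varepsilon\le d/r.\tag{9}$$

**Theorem 2.** *The following hold for all sufficiently large $q$, with the same $q$-input channel on both links.*

*(i) There is a channel with $0<C_{0u}\le50\sqrt{(\ln q)/q}$ and $C_{0fa}^{noisy}\ge2$.*

*(ii) If $q=8r^2$ for a prime power $r$, there is a channel with $\varepsilon\le9/\sqrt q$ and $C_{0fa}^{noisy}\ge2$.*

Part (ii) shows that the first inequality of Theorem 1 is tight up to an absolute constant.

*Proof.* By Lemma 4, every checksum channel with $Lr\le q/8$ has $C_{0fa}^{noisy}\ge\ln8-o(1)$, which exceeds $2$ for large $q$. For (ii), take the polynomial channel with $d=3$ and use (9).

For (i), set
$$L=\big\lfloor\sqrt{q\ln q}\big\rfloor,\qquad r=\Big\lfloor\tfrac18\sqrt{q/\ln q}\Big\rfloor,$$
and choose all values $\phi_s(x)$ independently and uniformly.

For a given pair of inputs, the number of maps that are constant on it is binomial with mean $L/r\le9\ln q$. By the Chernoff bound, it reaches $30\ln q$ with probability at most $(9e/30)^{30\ln q}\le q^{-6}$. For a given triple, the number of maps constant on it reaches $7$ with probability at most $(L/r^2)^7=q^{-7/2+o(1)}$. Some map is constant on all of $\mathcal X$ with probability at most $Lr^{1-q}$.

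A union bound over pairs and triples gives a choice for which none of these events occurs. By (6), we have $\varepsilon\le\delta+30(\ln q)/L$, and we may take $\eta=\delta+6/L$. Lemma 3 yields
$$C_{0u}\le(60\ln2+6+o(1))\sqrt{(\ln q)/q},$$
and $60\ln 2+6<50$. ∎

### C. The number of rounds

Algorithm 1 needs many rounds when $C_{0u}$ is small. We now show that this cannot be avoided.

**Theorem 3.** *(i) For any two DMCs, any $k\ge1$ and any $p\ge1$,*
$$C^{[k]}\le p^{2k-1}\big(\varepsilon_fq_f^{1/p}+\varepsilon_bq_b^{1/p}\big).\tag{10}$$
*In particular, if $q_f,q_b\le q$ and $q\ge3$, then*
$$C^{[k]}\le e^2(\ln q)^{2k-1}\big(C_{0u}^{(f)}+C_{0u}^{(b)}\big).$$

*(ii) For the channels of Theorem 2, $C^{[k]}\to0$ as $q\to\infty$, uniformly over $k\le(\ln q)/12$.*

*(iii) For each $k\ge1$ there is a sequence of polynomial channels, each used on both links, with*
$$C\to\infty,\qquad C^{[k]}\to0,\qquad C^{[k+1]}/C\to1.$$

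*Proof.* (i) Let $\Pi$ consist of singletons with probability $\varepsilon$ and have one cell otherwise. It dominates $(W,1)$, and $\ln\mathbb E|\Pi|^{1/p}\le\varepsilon q^{1/p}$.

Within each round, list all forward uses before all backward uses. This order is admissible because the forward inputs of a round do not depend on that round's feedback. The last backward block does not affect the decision, so $2k-1$ blocks remain. Applying Lemma 2 to each, with (F1) and (F2), gives
$$\ln\Pr[\text{no erasure}]\le-\frac{\ln|\mathcal M|}{p^{2k-1}}+n\big(\varepsilon_fq_f^{1/p}+\varepsilon_bq_b^{1/p}\big).$$
This proves (10). For the second bound, take $p=\ln q$ and use (2).

(ii) These channels have $\varepsilon\le q^{-1/2+o(1)}$. With $p=4$, (10) gives $C^{[k]}\le16^kq^{-1/4+o(1)}$, while $16^k\le q^{0.24}$.

(iii) Let $d\to\infty$, let $r$ be the power of two in $[d^{2k+1/2},2d^{2k+1/2})$, and let $q=r^d$. Then $C=d\ln r-o(1)$ and $\kappa=2\ln r+o(1)$. By (9), and (10) with $p=\ln q$,
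$$C^{[k]}\le2e(d\ln r)^{2k-1}\frac dr=O\big(d^{-1/2}(\ln d)^{2k-1}\big)\to0.$$

To bound $C_{0u}$ from below, let $P$ be uniform on the $r^{d-i}$ polynomials that vanish at $i=\lfloor d/2\rfloor$ fixed points. With probability $(1-\delta)i/r$, the index $s$ is one of those points and $\tilde x=x$. The output then rules out every other letter in the support of $P$. By (1), for large $d$,
$$C_{0u}\ge(1-\delta)\frac ir(d-i)\ln r\ge\frac{d^2\ln r}{5r}.$$
Since $\kappa/C\le3/d$ for large $d$, (8) gives
$$\frac C{C^{[k+1]}}\le\frac1{1-3/d}+\Big(\frac3d\Big)^{2k}\frac{5r}d\to1.$$
Finally, $C^{[k+1]}\le C$ because feedback does not increase the Shannon capacity. ∎

The channels in Theorem 3(iii) depend on $k$. Our last result uses one pair of links for all $k$.

**Theorem 4.** *There are a forward and a backward DMC, each with a disprover, and a constant $K>1$, such that for every $k\ge1$,*
$$C^{[k]}\le\big(1-\tfrac12K^{1-k}\big)\,C_{0fa}^{noisy}.$$

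*Proof.* Let $W$ be the polynomial channel with $q=r^3$. Fix $r$ so large that $C-\kappa>54$. By Lemma 4, some fixed number of rounds over two copies of $W$ achieves a rate above $54$. Let $V$ be a DMC with no zero entries and with Shannon capacity above $\ln|\mathcal Y|$, where $\mathcal Y$ is the output alphabet of $W$. The forward link is $W$, and the backward link is the parallel pair $W\times V$. Put $K=2\ln q$.

On either link, let $\Pi$ partition the inputs by their $W$-component with probability $\varepsilon(W)$, and have one cell otherwise. Since $V$ has no zeros, $\Pi$ dominates the link with $w\equiv1$. We have $\mathbb E|\Pi|\le q$ and, by (9), $\mathbb E|\Pi|^{1/3}\le4$.

Take $k$-round trials of length $n\to\infty$ with maximal erasure probability $\lambda_n\to0$. We shorten them by replacing their last rounds.

*Choosing where to stop.* Let $t_i$ be the total length of rounds $i,\dots,k$, so that $t_1=n$ and $t_{k+1}=0$. Let $j$ be the first index with $t_{j+1}\le t_j/K$. Then $t_j\ge nK^{1-k}$.

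*Covering by safe rectangles.* Let $\mu$ be the law of the views just before round $j$, with $g=m$. Put $\gamma=\max\{2\lambda_n,1/n\}$. Suppose a set $\Omega$ of pairs has $\mu(\Omega)\ge\gamma$, and let $\rho=\rho(\mu|_\Omega)$.

Extend $\mu|_\Omega$ to the end of the trial. The rectangle in (F2) then has measure at least $\gamma-\lambda_n\ge\gamma/2$. Apply Lemma 2 with $p=3$ to the two blocks of round $j$, and with $p=1$ to all later blocks. This gives
$$\gamma/2\le q^{2t_{j+1}}\,4^{t_j}\big(4^{t_j}\rho^{1/3}\big)^{1/3}.$$
Since $q^{2t_{j+1}}\le e^{t_j}$ and $9+12\ln4<26$, we get $\rho\ge(\gamma/2)^9e^{-26t_j}$. Apply this repeatedly, with $\Omega$ the set of pairs not yet covered. For large $n$, we obtain a list of at most $e^{27t_j}$ safe rectangles covering all but $\gamma$ of $\mu$.

*The shorter trial.* Run rounds $1,\dots,j-1$ as before, but use $V$ to report the forward outputs $\mathbf y$. They are sent in segments of length $\lceil\sqrt n\rceil$, with a code whose error probability is exponentially small in $\sqrt n$. This adds $O(\sqrt n)$ slots per round.

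At the end of each round, the transmitter uses its estimate $\hat{\mathbf y}$ to compute the inputs that the original receiver would have sent over $V$. It draws the corresponding outputs itself, and so maintains a view $\alpha$ of the original trial.

The transmitter then picks a listed rectangle $A\times B$ containing $(\alpha,(m,\hat{\mathbf y}))$, or "abort" if there is none. It sends this choice with the trial of rate above $54$, which takes at most $t_j/2$ slots. If the receiver decodes a rectangle and $(g,\mathbf y)\in B$ for some $g$, it outputs $g$. Otherwise it erases.

This output is never wrong. Even if $\hat{\mathbf y}\ne\mathbf y$, every transition in the pair $(\alpha,(g,\mathbf y))$ has positive probability in the original trial, because $V$ has no zeros. The pair lies in a safe rectangle, so $g=m$.

The average erasure probability is at most $\gamma+o(1)$. Fixing the transmitter's randomness and discarding half of the messages gives a deterministic trial with vanishing maximal erasure probability. It has a bounded number of rounds, and its length is at most
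$$n-t_j/2+o(n)\le\big(1-\tfrac12K^{1-k}\big)n+o(n).$$
Lemma 1 completes the proof. ∎

## IV. Conclusion

For identical links with $q$ inputs and a disprover, the largest ratio of the adaptive zero-error capacity to the lower bound of [7] is $q^{1/2+o(1)}$. The relevant threshold is a probability of order $1/\sqrt q$ that one input rules out another. If $\varepsilon\sqrt q\to0$ on both links, the capacity vanishes however large their Shannon capacities are. At the threshold, the parties can sustain a constant rate by checking each other's checks, but they need $\Omega(\ln q)$ rounds to do so. The exact order of the largest ratio, between $\sqrt{q/\ln q}$ and $\sqrt q$, remains open.

## References

[1] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, 1956.

[2] M. V. Burnashev, "Data transmission over a discrete channel with feedback. Random transmission time," *Probl. Inf. Transm.*, 1976.

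[3] J. L. Massey, "Zero error," Winter School of Information Theory, La Colle sur Loup, 2007.

[4] G. D. Forney, Jr., "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory*, 1968.

[5] I. Csiszár and P. Narayan, "Channel capacity for a given decoding metric," *IEEE Trans. Inf. Theory*, 1995.

[6] C. Bunte, A. Lapidoth, and A. Samorodnitsky, "The zero-undetected-error capacity approaches the Sperner capacity," *IEEE Trans. Inf. Theory*, 2014; arXiv:1309.4930.

[7] M. Asadi and N. Devroye, "The adaptive zero-error capacity for a class of channels with noisy feedback," arXiv:1704.01215, 2017.

[8] M. Asadi and N. Devroye, "On the zero-error capacity of channels with noisy feedback," *Proc. Allerton Conf.*, 2017.

[9] M. Asadi and N. Devroye, "On the zero-error capacity of channels with rate limited noiseless feedback," *Proc. IEEE ISIT*, 2018.

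[10] M. Kovačević, C. Wang, and V. Y. F. Tan, "Fundamental limits of communication over state-dependent channels with feedback," arXiv:1712.07756.

[11] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge Univ. Press, 1997.

[12] N. Alon, "On the capacity of digraphs," *European J. Combin.*, 1998.

[13] J. Körner, C. Pilotto, and G. Simonyi, "Local chromatic number and Sperner capacity," *J. Combin. Theory Ser. B*, 2005.

[14] P. Gemmell and M. Naor, "Codes for interactive authentication," *Proc. CRYPTO*, 1993.

[15] M. Naor, G. Segev, and A. Smith, "Tight bounds for unconditional authentication protocols in the manual channel and shared key models," *IEEE Trans. Inf. Theory*, 2008.

[16] J. M. Ooi and G. W. Wornell, "Fast iterative coding techniques for feedback channels," *IEEE Trans. Inf. Theory*, 1998.

[17] M. Braverman, K. Efremenko, G. Kol, R. R. Saxena, and Z. Zhang, "Round-vs-resilience tradeoffs for binary feedback channels," *Proc. ITCS*, 2025.
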